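\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter,fullpage}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}{\operatorname{step}}
\newcommand{\ustep}{\widehat{\operatorname{step}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Direct Proof of the Mode-Transition Bounds \\ upon Uniform Multiprocessor Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meumeu Yomsi, Nelis and Goossens bounded the time until $j$ processors of a uniform platform are idle, when simultaneously released jobs of unknown priorities are executed by a work-conserving scheduler that always uses the fastest processors. We prove their bound, and a sharper one, by following a single quantity: the work that remains to be done. No auxiliary lemma is needed, and jobs may run for less than their worst case. For known fixed priorities, we replace their three-case recurrence by one monotone formula, which also corrects one of the cases.
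\end{abstract}

\section{Introduction}

A multi-mode real-time system runs one task set per operating mode. When a mode change is requested, the old tasks stop releasing jobs. The jobs already released, called \emph{rem-jobs}, must still be completed, and the new mode obtains processors only as these jobs leave them. Certifying a transition therefore requires an upper bound on $\step_j$, the first instant at which at least $j$ processors are free of rem-jobs.

The main theorem of Meumeu Yomsi, Nelis and Goossens \cite[Theorem~2]{YNG} supplies such a bound when job priorities are unknown. Take $m$ processors of speeds $s_1\le\dots\le s_m$ and total speed $S_\pi$, and $n\ge m$ jobs released at time $0$ with requirements $C_1\le\dots\le C_n$. The theorem states that, for every work-conserving Fixed-Job-Priority (FJP) scheduler and every $j=1,\dots,m$, the instant $\step_j$ is at most
\begin{equation}\label{eq:old}
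\ustep_j\equals\frac{\sum_{i=1}^{n}C_i-\sum_{k=1}^{j-1}\hat L_k\,s_k}{\sum_{k=j}^{m}s_k},
\qquad\text{where}\qquad
\hat L_k\equals\frac1{S_\pi}\sum_{i=1}^{n-m+k}C_i .
\end{equation}

\paragraph{Related work.}
Transition protocols for identical multiprocessors were given in \cite{NGA} and carried over to uniform ones in \cite{YNG}. The proof of \eqref{eq:old} in \cite{YNG} is elementary but indirect. A lemma first bounds every $\step_k$ from \emph{below} by $\hat L_k$. The total work is then split among the processors, and a late $\step_j$ is shown to contradict this balance. To apply the result to rem-jobs that need less than their worst case, the authors invoke the predictability theorem of Cucu-Grosjean and Goossens \cite{CG}. They also give a recurrence for Fixed-Task-Priority (FTP) schedulers, whose priorities are known. The extended study \cite{NYAG} develops the same framework and again relies on predictability. We know of no earlier proof of \eqref{eq:old} by a different route.

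\paragraph{This research.}
We divide the schedule into $n$ stages according to the remaining work, and bound the length of each stage by work over speed. For the makespan, with $n\ge m$, this gives
\[
\step_m\le\frac{C_n}{s_m}+\frac{C_{n-1}}{s_m+s_{m-1}}+\dots+\frac{C_{n-m+2}}{s_m+\dots+s_2}+\frac{C_{n-m+1}+\dots+C_1}{S_\pi}.
\]
The corresponding sum for $\step_j$ is at most \eqref{eq:old}, term by term (Theorem~\ref{th:fjp}). The lower-bound lemma, the per-processor work balance, the contradiction and the appeal to predictability all disappear. We also derive the FTP recurrence, with a correction, in a form that makes predictability unnecessary there too (Theorem~\ref{th:ftp}).

Our ingredients are not new. Adding up the times that a decreasing quantity spends between successive levels is a standard device; see Karp, Upfal and Wigderson \cite{KUW} for a probabilistic form. Our count of active jobs mirrors the count of completed jobs in \cite[Lemma~7]{YNG}. Inserting jobs one at a time in the FTP case is the method of \cite{YNG}.

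\paragraph{Paper organization.}
Sections~\ref{sec:model} and~\ref{sec:def} fix the model and the notation. Section~\ref{sec:bounds} contains the two proofs, which are independent; the main one is in Section~\ref{sec:fjp}. Section~\ref{sec:comp} compares the bounds and Section~\ref{sec:concl} concludes.

\section{Model of computation}\label{sec:model}

\subsection{Platform specifications}

The platform $\pi=[s_1,\dots,s_m]$ has processors $\pi_1,\dots,\pi_m$, with $0<s_1\le\dots\le s_m$. While busy, $\pi_k$ performs $s_k$ units of work per time unit on one job. A job uses at most one processor at a time, and preemption and migration are free.

\subsection{Scheduler specifications}

A released job is \emph{active} as long as it has work left. A schedule is a piecewise constant, right-continuous assignment of active jobs to processors.

\begin{definition}[Work-conserving schedule]\label{def:wc}
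A schedule is work-conserving if, whenever $r$ jobs are active, the busy processors are the $\min(r,m)$ of highest index. It follows a given priority order if, moreover, the $h$-th active job in that order runs on $\pi_{m-h+1}$ for every $h\le\min(r,m)$.
\end{definition}

The schedulers of \cite[Definition~1]{YNG} have both properties. The order is known beforehand for FTP schedulers and unknown for FJP schedulers. Our main theorem uses only the first property.

\subsection{Mode transition specifications}

We measure time from the mode change request. In the model of \cite{YNG}, each old-mode task then has at most one active job, and new-mode jobs never delay rem-jobs. We therefore consider only jobs $J_1,\dots,J_n$ released at time $0$, where $J_i$ needs \emph{at most} $C_i\ge0$ units of work. A task without a rem-job contributes a job that needs no work.

\section{Definitions and observations}\label{sec:def}

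\begin{definition}[$\step_j$ and $S_k$]
For $1\le j\le m$, $\step_j$ is the first instant at which at least $j$ processors are idle. For an integer $k\le m$, $S_k$ is the total speed of the processors of index at least $k$. In particular, $\step_m$ is the makespan and $S_k=S_\pi$ for $k\le1$.
\end{definition}

Empty sums are zero. Being work-conserving can be restated as
\begin{equation}\label{eq:wc}
\pi_k\text{ is busy}\iff\text{more than $m-k$ jobs are active.}
\end{equation}
So at least $j$ processors are idle exactly when $\pi_j$ is idle, and $\pi_j,\dots,\pi_m$ are all busy before $\step_j$.

\section{Determination of the upper-bounds}\label{sec:bounds}

\subsection{Upper-bounds for FTP schedulers}\label{sec:ftp}

In this subsection the jobs are indexed by decreasing priority, and schedules are work-conserving and follow that order. Let $t^i_j$ be the value of $\step_j$ when only $J_1,\dots,J_i$ are present and need exactly $C_1,\dots,C_i$. Thus $t^0_j=0$ for $j\le m$. Put $t^i_{m+1}\equals\infty$ and $s_0\equals0$.

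\begin{theorem}\label{th:ftp}
For $1\le i\le n$ and $1\le j\le m$,
\begin{equation}\label{eq:rec}
t^i_j=\min\bigl\{t^{i-1}_{j+1},\ \max\{t^{i-1}_j,\ g^i_j\}\bigr\},
\qquad\text{where}\qquad
g^i_j\equals\frac1{s_j}\Bigl(C_i+\sum_{\ell=1}^{j}(s_\ell-s_{\ell-1})\,t^{i-1}_\ell\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $t_\ell$ for $t^{i-1}_\ell$. Job $J_i$ does not affect $J_1,\dots,J_{i-1}$. The number of these that are active never increases, so by \eqref{eq:wc} they occupy $\pi_\ell$ exactly during $[0,t_\ell)$. Until it completes, $J_i$ therefore runs on $\pi_\ell$ exactly during $[t_\ell,t_{\ell+1})$. Its remaining work at time $t_j$ is the positive part of
\[
C_i-\sum_{\ell=1}^{j-1}s_\ell\,(t_{\ell+1}-t_\ell)=s_j\,(g^i_j-t_j).
\]
Hence $\pi_j$ stays busy until $\max\{t_j,g^i_j\}$ or until $t_{j+1}$, whichever comes first.
\end{proof}

\begin{corollary}
If each $J_i$ needs at most $C_i$, then $\step_j\le t^n_j$ for every $j=1,\dots,m$.
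\end{corollary}

\begin{proof}
Since $s_\ell\ge s_{\ell-1}$, the right-hand side of \eqref{eq:rec} is nondecreasing in $C_i$ and in every $t^{i-1}_\ell$. By induction on $i$, lowering the requirements cannot increase any $t^i_j$.
\end{proof}

The first two cases of \cite[Theorem~1]{YNG} agree with \eqref{eq:rec}. The third, as printed in the arXiv version, returns $g^i_j$ instead of $\max\{t^{i-1}_j,g^i_j\}$. The maximum is needed: for $\pi=[1,1]$, $C_1=2$ and $C_2=1$, the printed recurrence gives $t^2_2=1$, while the makespan is $2$.

\subsection{Upper-bounds for FJP schedulers}\label{sec:fjp}

The jobs are now indexed by size, and priorities play no role.

\begin{theorem}\label{th:fjp}
Let $J_1,\dots,J_n$ be released at time $0$, where $J_i$ needs at most $C_i$ and $0\le C_1\le\dots\le C_n$. Fix $j\in\{1,\dots,m\}$ and put $v_i\equals S_{\min(j,\,m-n+i)}$. In every work-conserving schedule upon $\pi$,
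\[
\step_j\ \le\ \sum_{i=1}^{n}\frac{C_i}{v_i}\ \le\ \ustep_j .
\]
\end{theorem}

\begin{proof}
Let $R(t)$ be the total work remaining at time $t$. It is nonincreasing, and positive before $\step_j$. So $[0,\step_j)$ splits into $n$ intervals, possibly empty, where \emph{stage} $i$ is the interval on which
\[
C_{i+1}+\dots+C_n<R(t)\le C_i+C_{i+1}+\dots+C_n .
\]
Any $n-i$ jobs hold at most $C_{i+1}+\dots+C_n$ work, so more than $n-i$ jobs are active during stage $i$. By \eqref{eq:wc}, every processor of index at least $m-n+i$ is then busy, as is every processor of index at least $j$. Thus, during stage $i$, $R$ falls at rate at least $v_i$, and by at most $C_i$ in total. The stage lasts at most $C_i/v_i$, which proves the first inequality.

For the second, compare the coefficients of $C_i$. In \eqref{eq:old}, $C_i$ occurs in $\hat L_k$ exactly when $k\ge m-n+i$, and the speeds $s_k$ with $m-n+i\le k<j$ add up to $v_i-S_j$. Since $S_j\le v_i\le S_\pi$, the coefficient of $C_i$ in $\ustep_j$ is
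\begin{equation}\label{eq:coef}
\frac1{S_j}\Bigl(1-\frac{v_i-S_j}{S_\pi}\Bigr)\ \ge\ \frac1{S_j}\Bigl(1-\frac{v_i-S_j}{v_i}\Bigr)=\frac1{v_i},
\end{equation}
as required.
\end{proof}

Theorem~2 of \cite{YNG} is the inequality $\step_j\le\ustep_j$ in the case where $n\ge m$, job priorities are fixed, and each $J_i$ needs exactly $C_i$. Its proof rests on $\step_k\ge\hat L_k$ and $\sum_k s_k\step_k=\sum_i C_i$. Neither fact is used above. Indeed, both can fail under our hypotheses, because the jobs may be arbitrarily short.

\section{Comparison of the bounds}\label{sec:comp}

\begin{corollary}
Suppose that $n\ge m$ and $C_1>0$. The two bounds of Theorem~\ref{th:fjp} coincide for $j\le2$, and the first is strictly smaller for $3\le j\le m$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:coef} is strict exactly when $S_j<v_i<S_\pi$, that is, when $1<m-n+i<j$. No such $i$ exists if $j\le2$. If $j\ge3$, take $i=n-m+2$.
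\end{proof}

The ratio between the bounds can be arbitrarily large. For $m$ unit jobs on $m$ unit-speed processors, $\ustep_m=(m+1)/2$, while our sum is $1+\frac12+\dots+\frac1m$. The true makespan is $1$, so neither bound is tight in general.

On a very unequal platform both can be accurate. Take $\pi=[1,2,100]$ and requirements $10,10,100$, an example from \cite{YNG}. Under the priority order $J_1>J_2>J_3$, the jobs complete at $0.1$, $0.198$ and $1.19504$.\footnote{The makespan $1.1968$ reported for this example in \cite{YNG} is a numerical slip; it also exceeds the bound proved there.} Our sum is $\frac{10}{103}+\frac{10}{102}+1\approx1.19513$, and $\ustep_3\approx1.19515$.

\section{Conclusion and future work}\label{sec:concl}

For simultaneously released jobs in a work-conserving schedule, the bound of \cite{YNG} follows from one observation: a large amount of remaining work forces many jobs to be active, and therefore a high total speed. The resulting sum can replace $\ustep_j$ wherever an upper bound on $\step_j$ is required. We have not revisited the deadlines of individual jobs during a transition, for which \cite{YNG} also uses predictability. The stage argument ignores the work already done on unfinished jobs, and accounting for that work is a natural way to sharpen it.

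\begin{thebibliography}{9}

\bibitem{CG}
{\sc Cucu-Grosjean, L., and Goossens, J.}
\newblock Predictability of fixed-job priority schedulers on heterogeneous multiprocessor real-time systems.
\newblock {\em Information Processing Letters 110\/} (2010), 399--402. arXiv:0908.3519.

\bibitem{KUW}
{\sc Karp, R.~M., Upfal, E., and Wigderson, A.}
\newblock The complexity of parallel search.
\newblock {\em Journal of Computer and System Sciences 36\/} (1988), 225--253.

\bibitem{YNG}
{\sc Meumeu Yomsi, P., Nelis, V., and Goossens, J.}
\newblock Scheduling multi-mode real-time systems upon uniform multiprocessor platforms.
\newblock arXiv:1004.3687 (2010).

\bibitem{NGA}
{\sc Nelis, V., Goossens, J., and Andersson, B.}
\newblock Two protocols for scheduling multi-mode real-time systems upon identical multiprocessor platforms.
\newblock In {\em Proc.\ 21st Euromicro Conference on Real-Time Systems\/} (2009), 151--160.

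\bibitem{NYAG}
{\sc Nelis, V., Meumeu Yomsi, P., Andersson, B., and Goossens, J.}
\newblock Global scheduling of multi-mode real-time applications upon multiprocessor platforms.
\newblock arXiv:1102.2094 (2011).

\end{thebibliography}
\end{document}
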